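# The Value Functions of Markov Decision Processes Driven by a Coin

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $p\in(0,1)$ we characterize the value functions of finite Markov decision processes, with real payoffs, in which each transition is decided by one toss of a coin with bias $p$. We exhibit a rational function of $p$ and the discount factor that is such a value function if and only if $p$ is algebraic. For $p=1/3$ we show that the restriction to a coin can increase the number of states exponentially.

## 1 Introduction

The discounted value of a finite Markov decision process (MDP) is a piecewise rational function of the discount factor. Lehrer, Solan, and Solan (2015) identified the functions that arise. They are the maxima of finitely many real rational functions whose poles lie outside the closed unit disc or are simple poles at roots of unity. Their construction chooses the transition probabilities according to the poles.

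How much of this theorem survives when the source of randomness is fixed in advance? The simplest source is one coin, tossed once per stage. Any coin can simulate any lottery with rational probabilities (von Neumann, 1951; Knuth and Yao, 1976). However, the simulation takes time, and so it changes the discounted value.

In this note we answer the question for every bias $p$ (Theorem 1). The answer depends on the arithmetic of $p$.

- If $p$ is rational, the set of value functions depends only on the reduced denominator of $p$ (Corollary 1).
- If $p$ is irrational, a pole outside the unit disc may be possible as a simple pole and impossible as a double pole (Example 1).
- One explicit rational function of $p$ and the discount factor can be implemented for every algebraic $p$ and for no transcendental $p$ (Example 2).

We also prove a lower bound. Some functions that take $2d+1$ states with a fair three-sided die can be implemented with a coin of bias $1/3$, but only with at least $2^d-1$ states (Theorem 3).

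The closest earlier work concerns the fair coin. Béal and Perrin (2003) characterized the sequences that count the words of each length in a regular language over an alphabet of given size. The case $p=1/2$ of Theorem 1 can be deduced from their theorem and that of Soittola (1976). We know of no earlier characterization for $p\neq1/2$. Mossel and Peres (2005) determined which functions of $p$ are output probabilities of finite automata that toss a $p$-coin, but their problem places no constraint on time.

We borrow two ideas. Using lattice points of a convex set as states goes back to Lind (1984). Treating the extreme and the central coefficients of a high power separately is familiar from De Angelis (2003) and Michelen and Sahasrabudhe (2020).

## 2 The Model and the Main Theorem

Throughout, $p\in(0,1)$ and $q:=1-p$.

**Definition 1.** A *$p$-MDP* consists of

- a finite set of states $S$ and an initial state $s_1\in S$;
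- a finite nonempty set of actions $A(s)$ for each $s\in S$;
- for each $s\in S$ and $a\in A(s)$, a payoff $r(s,a)\in\mathbb R$ and two states $H(s,a)$ and $T(s,a)$, which may coincide.

At stage $n$ the decision maker observes the state $s_n$ and selects $a_n\in A(s_n)$. The next state is $H(s_n,a_n)$ with probability $p$ and $T(s_n,a_n)$ with probability $q$. The *value function* assigns to $\lambda\in[0,1)$ the supremum, over all strategies, of $\mathbf E\sum_{n\ge1}\lambda^{n-1}r(s_n,a_n)$. Let $\mathcal V_p$ be the set of value functions of $p$-MDPs.

A *form* is a homogeneous polynomial in $\mathbb Z[X,Y,Z]$. A *conjugate* of $(p,q,z)$ is a nonzero triple $(x,y,t)\in\mathbb C^3$ that is a zero of every form that vanishes at $(p,q,z)$.

**Definition 2.** A number $z\in\mathbb C\setminus\{0\}$ is *cyclic* if $z=\zeta p+\xi q$ for some roots of unity $\zeta,\xi$. It is *admissible* if the following three conditions hold.

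(a) Some form that is monic in $Z$ vanishes at $(p,q,z)$.

(b) $|t|<|x|+|y|$ for every conjugate $(x,y,t)$ of $(p,q,z)$ with $xy\ne0$.

(c) There is a constant $C$ such that
$$|\operatorname{Im}t|\le Cn\,(1-\operatorname{Re}t)$$
for every $n\ge1$ and every conjugate $(x,y,t)$ for which $|x|+|y|=1$ and $x^n,y^n$ are nonnegative reals.

Suppose that $p$ is algebraic and (a) holds. The conjugates are then the scalar multiples of the finitely many Galois images of $(p,q,z)$, and none of them has $xy=0$. Hence, *for algebraic $p$, condition (c) follows from (a) and (b).*

**Notation 1.** (i) $\mathcal F_p$ is the set of real rational functions, regular at $0$, such that for each pole $\omega$ either $1/\omega$ is admissible, or the pole is simple and $1/\omega$ is cyclic.

(ii) $\operatorname{Max}\mathcal F_p$ is the set of pointwise maxima, on $[0,1)$, of finitely many members of $\mathcal F_p$.

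We first show that these conditions are necessary.

**Proposition 1.** $\mathcal V_p\subseteq\operatorname{Max}\mathcal F_p$.

**Proof.** For each discount factor some pure stationary strategy is optimal (Blackwell, 1965). It therefore suffices to show that the payoff $f$ of a pure stationary strategy is in $\mathcal F_p$. Such a strategy defines maps $H,T:S\to S$, with $0$–$1$ transition matrices $M_H,M_T$. The function $f$ is a coordinate of $(I-\lambda M)^{-1}r$, where $M=pM_H+qM_T$. Let $1/z$ be a pole of $f$, so that $z$ is an eigenvalue of $M$.

The form $\det(ZI-XM_H-YM_T)$ gives (a). It also shows that $t$ is an eigenvalue of $xM_H+yM_T$ for every conjugate $(x,y,t)$.

For (c) we use an inequality of Dmitriev and Dynkin (1946): every eigenvalue $t$ of a stochastic matrix of order $N\ge3$ satisfies $\operatorname{Re}t+|\operatorname{Im}t|\tan(\pi/N)\le1$. In particular,
$$|\operatorname{Im}t|\le \frac N\pi(1-\operatorname{Re}t), \tag{1}$$
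and (1) is trivial for $N\le2$.

Let $(x,y,t)$ be as in (c). Write $x=|x|\eta^a$ and $y=|y|\eta^b$, where $\eta=e^{2\pi i/n}$. Consider the chain on $S\times\mathbb Z/n\mathbb Z$ that moves from $(s,j)$ to $(Hs,j+a)$ with probability $|x|$ and to $(Ts,j+b)$ with probability $|y|$. If $v$ is an eigenvector of $xM_H+yM_T$ for $t$, then $(s,j)\mapsto\eta^jv(s)$ is an eigenvector of this chain for $t$. Thus (1) gives (c) with $C=|S|/\pi$.

It remains to show that if (b) fails, then $z$ is cyclic and the pole is simple. Since $|t|\le|x|+|y|$ always holds, there is then a conjugate with $xy\neq0$ and $|t|=|x|+|y|$.

Let $K$ be any communicating class whose diagonal block in $M$ has the eigenvalue $z$. Let $D$ be the determinant of the corresponding block of $ZI-XM_H-YM_T$. Then $D(x,y,t)=0$, so there is a nonzero function $v$, supported on $K$, with
$$t\,v(s)=x\,v(Hs)+y\,v(Ts),\qquad s\in K.$$
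At a state where $|v|$ is maximal, equality in the triangle inequality forces
$$v(Hs)=\zeta v(s),\qquad v(Ts)=\xi v(s),\qquad\text{where }\ \zeta=\frac{t|x|}{|t|x},\quad \xi=\frac{t|y|}{|t|y}.$$
These identities propagate to all of $K$, and they show that the chain cannot leave $K$. Each of $H$ and $T$ has a cycle in $K$, so $\zeta$ and $\xi$ are roots of unity. Moreover, $Z-\zeta X-\xi Y$ divides $D$ and vanishes at $(x,y,t)$.

On $K$, conjugation by $\operatorname{diag}(v)$ turns $xM_H+yM_T$ into $\frac t{|t|}(|x|M_H+|y|M_T)$. By the Perron–Frobenius theorem, $t$ is a simple root of $D(x,y,\cdot)$. Write $D=D_1D_2$, where the form $D_1$ is the product of the distinct Galois conjugates of $Z-\zeta X-\xi Y$. Neither $D_2$ nor $\partial D/\partial Z$ vanishes at $(x,y,t)$, so neither vanishes at $(p,q,z)$. It follows that $z$ is cyclic and is a simple eigenvalue of the block of $K$.

Thus $z$ is an eigenvalue only of recurrent classes, and is simple in each of them. Hence $(I-\lambda M)^{-1}$ has a simple pole at $1/z$. ∎

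Our main result is that there are no other restrictions.

**Theorem 1.** $\mathcal V_p=\operatorname{Max}\mathcal F_p$ for every $p\in(0,1)$.

**Corollary 1.** Let $p=a/b$ in lowest terms. Then $\mathcal V_p$ consists of the maxima of finitely many real rational functions each of whose poles $\omega$ satisfies one of the following:

- $\omega$ is a root of unity and the pole is simple;
- $b/\omega$ is an algebraic integer, and $\omega$ and all its Galois conjugates lie outside the closed unit disc.

**Proof.** Condition (a) says that a form monic in $Z$ vanishes at $(a,b-a,bz)$. Some integer linear form in $X,Y$ equals $1$ at $(a,b-a)$, so (a) holds exactly when $bz$ is an algebraic integer. Condition (b) says that the Galois conjugates of $z$ lie in the open unit disc. A cyclic number is a root of unity if $\zeta=\xi$, and is admissible otherwise. ∎

## 3 Degenerate Markov Decision Processes

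Following Lehrer, Solan, and Solan, we call an MDP *degenerate* if it has one action at each state, and we reduce the problem to such MDPs.

**Theorem 2.** Every $f\in\mathcal F_p$ is the value function of a degenerate $p$-MDP.

Theorem 1 follows from Theorem 2 and Proposition 1. Indeed, given $f_1,\dots,f_l\in\mathcal F_p$, take an initial state with $l$ actions. Action $i$ pays $f_i(0)$ and leads to a degenerate $p$-MDP whose value function is $(f_i(\lambda)-f_i(0))/\lambda\in\mathcal F_p$. The value function of this MDP is $\max_if_i$.

For the rest of this section fix an admissible number $z$ and an integer $m\ge1$. Let $F=\mathbb Q(p)$, let $\chi$ be the minimal polynomial of $z$ over $F$, and set
$$W:=F[t]/(\chi^m).$$
Since $z\ne0$, the element $t$ is invertible in $W$. We regard a finite family $\Gamma$ of elements of $W$ as a column vector. For an integer matrix $B$, we write $\|B\|$ for the largest sum of absolute values in a row.

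**Definition 3.** A finite family $\Gamma$ that contains $1$ is *closed* if there are $n\ge1$ and integer matrices $B_0,\dots,B_n$ such that
$$t^n\,\Gamma=\sum_{j=0}^np^jq^{n-j}B_j\Gamma,\qquad \|B_j\|\le\binom nj. \tag{2}$$

**Lemma 1.** Suppose that $W$ contains a closed family. Let $(a_i)_{i\ge0}$ be a real sequence that satisfies the linear recurrence with characteristic polynomial $\chi^m$. Then $\sum_ia_i\lambda^i$ is the value function of a degenerate $p$-MDP.

**Proof.** Let $\Gamma^\pm=\Gamma\cup(-\Gamma)\cup\{0\}$. Among the sequences $w$ of $n$ tosses, $\binom nj$ have $j$ heads. By (2) we can therefore choose elements $\psi(g,w)\in\Gamma^\pm$ such that $\mathbf E\,\psi(g,w)=t^ng$ for every $g\in\Gamma^\pm$.

The states are the pairs $(g,u)$, where $g\in\Gamma^\pm$ and $u$ is a sequence of fewer than $n$ tosses. The process starts at $(1,\emptyset)$ and appends each toss to $u$. When a sequence $w$ of length $n$ is completed, it moves to $(\psi(g,w),\emptyset)$. Give the state $(g,u)$ the label
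$$t^{|u|-n}\,\mathbf E[\psi(g,w)\mid w\text{ begins with }u]\in W.$$
The label of $(g,\emptyset)$ is $g$, and the expected next label is always $t$ times the current one. Hence the expected label at stage $i+1$ is $t^i$.

By the recurrence, there is an $F$-linear map $\ell:W\to\mathbb R$ with $\ell(t^i)=a_i$ for all $i$. Let the payoff at each state be the image of its label under $\ell$. ∎

We now show that a closed family always exists.

### 3.1 An algebraic bias

**Lemma 2.** If $p$ is algebraic, then $W$ contains a closed family.

**Proof.** Let $\Lambda\subset W$ be the group generated by the monomials of degree $k$ in $p,q,t$. Since $p+q=1$, it also contains all monomials of lower degree. For large $k$ it is therefore a full lattice in $W_{\mathbb R}:=W\otimes_{\mathbb Q}\mathbb R$. Fix a basis of $\Lambda$, and use the associated maximum norm.

The $m$-th power of the form in (a) vanishes at $(p,q,t)$. Take $k$ at least as large as the degree of this power. Reducing monomials modulo it gives
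$$t^n\Lambda\subseteq\sum_{j=0}^np^jq^{n-j}\Lambda\qquad\text{for all }n. \tag{3}$$
Call $(h_0,\dots,h_n)\in W_{\mathbb R}^{n+1}$ an *expansion* of $\sum_jp^jq^{n-j}h_j$, and call it *integral* if all $h_j$ lie in $\Lambda$.

We claim that there is an integer $K\ge\|1\|$, independent of $n$, with the following property. If an element has an integral expansion, then each of its expansions $h$ is within distance $K$, in every position, of an integral one.

Identify an integral expansion of $0$ with the polynomial $\sum_j h_jX^jY^{n-j}$. These polynomials are the homogeneous elements of a graded $\mathbb Z[X,Y]$-submodule of $\Lambda[X,Y]$, which has finitely many homogeneous generators. Their multiples $\rho_\nu$ of degree $n$ by monomials span the integral expansions of $0$ over $\mathbb Z$. Hence they span all expansions of $0$ over $\mathbb R$.

If $h'$ is an integral expansion of the same element as $h$, write $h=h'+\sum c_\nu\rho_\nu$. Then $h'+\sum\lfloor c_\nu\rfloor\rho_\nu$ is an integral expansion of that element. In each position it differs from $h$ by at most the sum of the norms of all coefficients of the generators. This proves the claim.

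Let $\Gamma=\{g\in\Lambda:\|g\|\le K\}$, and fix $g\in\Gamma$. The algebra $W_{\mathbb R}$ has one factor for each archimedean place $\sigma$ of $F$. On this factor $p$ and $q$ act as the scalars $\sigma p$ and $\sigma q$. By (b), the spectral radius of $t$ there is smaller than $b_\sigma:=|\sigma p|+|\sigma q|$. Choose $j=j(\sigma)$ with
$$\binom nj|\sigma p|^j|\sigma q|^{n-j}\ge\frac{b_\sigma^n}{n+1}.$$
For large $n$ we have $0<j<n$. Divide the $\sigma$-component of $t^ng$ by $p^jq^{n-j}$ and place the result in position $j$. Its norm is $o\big(\binom nj\big)$.

Summing over $\sigma$, we obtain for large $n$ an expansion of $t^ng$ with $h_0=h_n=0$ and $\|h_j\|\le\frac12\binom nj$. By (3) and the claim, $t^ng$ has an integral expansion whose $j$-th term has norm at most $K\binom nj$, for every $j$. Such a term is a sum of $\binom nj$ members of $\Gamma$. Since $\Gamma$ is finite, one $n$ serves for all $g$. ∎

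### 3.2 A transcendental bias

Assume now that $p$ is transcendental. Then $x:=p/q$ can be treated as an indeterminate, and $F=\mathbb Q(x)$. Let $\Phi$ be the irreducible factor of the form in (a) that vanishes at $(p,q,z)$, normalized to be monic in $Z$. By Gauss's lemma, $\Phi(x,1,\cdot)$ is the minimal polynomial of $z/q$ over $F$. Hence $\Phi$ divides every form that vanishes at $(p,q,z)$, and all its nonzero zeros are conjugates. By (b),
$$\text{for }x\in\mathbb C\setminus\{0\},\text{ every root of }\Phi(x,1,\cdot)\text{ has modulus less than }1+|x|. \tag{4}$$

Put $\theta:=t/q\in W$ and $d:=\dim_FW$, and let
$$R:=\bigoplus_{i<d}\mathbb Z[x,x^{-1}]\,\theta^i,$$
which is a subring of $W$. The equation in (2) becomes $\theta^n\Gamma=\sum_jx^jB_j\Gamma$. Exchanging heads and tails replaces $(x,\theta)$ by $(1/x,\theta/x)$ and preserves $R$.

Inequality (4) leaves ample room in (2) when $j/n$ is bounded away from $0$ and $1$. The difficulty lies at the two ends, which are governed by the behavior of the roots as $x\to0$ and $x\to\infty$. Call the roots of $\Phi(x,1,\cdot)$, viewed as convergent Puiseux series at $x=0$, *branches*.

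**Lemma 3.** Every branch is of one of the following types, where $\zeta,\xi$ are roots of unity:

(i) $o(1)$;

(ii) $\zeta\,(1+cx+o(x))$, with $|c|<1$;

(iii) $\zeta\,(1+\xi x-b(\xi x)^e+o(x^e))$, with an integer $e\ge2$ and $\operatorname{Re}b>0$.

**Proof.** By (4), the roots of the monic integer polynomial $\Phi(0,1,\cdot)$ lie in the closed unit disc. By Kronecker's theorem, each is $0$ or a root of unity.

Let $\varphi$ be a branch with $\varphi(0)=\zeta\ne0$. Inequality (4) holds for every determination of the fractional powers of $x$. A suitable choice of $\arg x$ makes the leading term of $\varphi/\zeta-1$, if there is one, positive. Hence $\varphi=\zeta(1+cx+o(x))$ with $|c|\le1$. It remains to treat the case $|c|=1$.

For a root of unity $\xi$ of order $N$ and a small $r>0$, apply (c) to the conjugate
$$\frac{1}{\zeta(1+r)}\bigl(r/\xi,\ 1,\ \varphi(r/\xi)\bigr), \tag{5}$$
with $n$ equal to $N$ times the order of $\zeta$. The last coordinate of (5) is $1+(c/\xi-1)r+o(r)$. Writing $c/\xi=\exp(i\alpha)$ and letting $r\to0$, we get
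$$|\sin\alpha|\le C'N(1-\cos\alpha),$$
where $C'$ does not depend on $\xi$. If $c$ were not a root of unity, Dirichlet's approximation theorem would provide roots of unity $\xi$ of arbitrarily large order $N$ with $0<|\alpha|\le2\pi/N^2$. This contradicts the inequality.

We may therefore take $\xi=c$. By (4), $\varphi\ne\zeta(1+\xi x)$. So $\varphi$ has the shape in (iii), with a rational $e>1$ and $b\neq0$. The last coordinate of (5) is now $1-br^e+o(r^e)$. Condition (c) gives $|\operatorname{Im}b|\le C'N\operatorname{Re}b$, so $\operatorname{Re}b>0$.

The other determinations of the fractional powers give $\operatorname{Re}(b\exp(2\pi iel))>0$ for every integer $l$. This is possible only if $e$ is an integer. ∎

The next lemma, which is the heart of the proof, obtains the bounds in (2) for the first few values of $j$.

**Lemma 4.** There are integers $n_0>k\ge1$, a finite family $\Gamma_0$ in $R$ whose $\mathbb Z[x]$-span contains $\mathbb Z[x][\theta]$, and a matrix $B(x)=\sum_jB_jx^j$ over $\mathbb Z[x]$, such that $\theta^{n_0}\Gamma_0=B(x)\Gamma_0$ and
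$$\|B_j\|\le\binom{n_0}j\ \text{ for }j<k,\qquad \|B_k\|<\binom{n_0}k. \tag{6}$$

**Proof.** *Step 1: coordinates at $x=0$.* Let $\widehat W=W\otimes_F\mathbb Q((x))$. Over an algebraic closure of $\mathbb Q((x))$, this algebra splits into one factor for each branch. The Galois group permutes the branches, preserves their type and the exponent $e$, and transforms $\zeta$ and $\xi$ as it transforms constants.

Consequently $\widehat W$ is a product of algebras $W_i$, one for each orbit of branches. The numbers $\zeta$ (and likewise $\xi$) attached to the branches of an orbit define a Galois-invariant element, that is, an element of $W_i$. It has finite order, and we denote it by the same letter.

In a factor of type (ii) or (iii), define $u$ or $w$ by
$$\theta=\zeta(1+xu),\qquad\text{respectively}\qquad\theta=\zeta\bigl(1+\xi x-(\xi x)^ew\bigr).$$
Let $L_i$ be the $\mathbb Q[[x]]$-subalgebra of $W_i$ generated by $\theta$ in type (i), by $\zeta,u$ in type (ii), and by $\zeta,\xi,w$ in type (iii). The eigenvalues of these generators are Puiseux series of nonnegative order, so the generators are integral over $\mathbb Q[[x]]$. Thus $L_i$ is a free $\mathbb Q[[x]]$-module of full rank that contains $\theta$.

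Let $G_i$ be the finite group generated by whichever of $\zeta,\xi$ are defined. By averaging, choose a $G_i$-invariant $\mathbb Q$-linear complement $E_i$ of $xL_i$ in $L_i$. Then $L_i=E_i[[x]]$. Multiplication by $u$ or $w$ is a power series whose coefficients are endomorphisms of $E_i$ that commute with $G_i$. The constant terms $u_0$ and $w_0$ have as eigenvalues the numbers $c$ and $b$ of Lemma 3.

Put $P=0$ in type (i), $P=u_0$ in type (ii), and $P=I-\varepsilon w_0$ in type (iii), where $\varepsilon>0$ is small and rational. The spectral radius of $P$ is smaller than some rational $\mu<1$. Take the convex hull of the images of a basis of $E_i$ under the maps $\pm\gamma(P/\mu)^l$, for $\gamma\in G_i$ and $l\ge0$. Since $(P/\mu)^l\to0$, this is a polytope with rational vertices. It is the unit ball of a $G_i$-invariant norm in which $P$ is a strict contraction. In type (iii), convexity gives $\kappa_0>0$ such that
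$$\|I-sw_0\|\le1-\kappa_0s\qquad\text{for }0\le s\le\varepsilon. \tag{7}$$

Set $L=\bigoplus L_i$ and $E=\bigoplus E_i$, and give $E$ the sum of the norms. The set $V$ of vertices of its unit ball is the union of the vertex sets of the factors.

*Step 2: the first coefficients of $\theta^n$.* Set $e=1$ for the factors of types (i) and (ii), and let $k$ be the largest $e$ among all factors. Choose a multiple $N$ of the orders of all the $\zeta$ such that $\theta^N\in xL_i$ in every factor of type (i). Let $n$ tend to infinity through multiples of $N$.

Write multiplication by $\theta^n$ on $L_i$ as $\sum_jA_jx^j$. We claim that for some $\kappa>0$ and all large $n$,
$$A_j\in\binom nj\bigl(G_i\cup\{0\}\bigr)\ \text{ for }j<e,\qquad \|A_j\|\le\binom nj-\kappa n\ \text{ for }e\le j\le k. \tag{8}$$
In type (i), $A_j=0$ for all $j\le k$. In type (ii), $A_0=I$ and $A_j=\binom nju_0^j+O(n^{j-1})$ for $j\ge1$. In type (iii), the binomial theorem gives $A_j=\binom nj\xi^j$ for $j<e$, and
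$$A_j=\xi^j\left[\binom njI-n\binom{n-1}{j-e}w_0\right]+O(n^{j-e})\qquad\text{for }e\le j\le k.$$
Here the terms that contain $w^l$ with $l\ge2$ are $O(n^{j-l(e-1)})$, which is $O(n^{j-e})$ because $e\ge2$. Also $n\binom{n-1}{j-e}/\binom nj\to0$. By (7), $\|A_j\|$ is smaller than $\binom nj$ by at least a constant multiple of $n^{j-e+1}$. This proves (8).

*Step 3: the family $\Gamma_0$.* Let $\Lambda=R\cap L$. For some integer $h$,
$$\mathbb Z[x][\theta]\subseteq\Lambda\subseteq x^{-h}\,\mathbb Z[x][\theta].$$
So $\Lambda$ is a finitely generated $\mathbb Z[x]$-module, and it is stable under multiplication by $\theta$. Since $x$ is invertible in $R$, we have $\Lambda\cap x^jL=x^j\Lambda$ for $j\ge0$.

Let $\Gamma'$ consist of finitely many generators of $\Lambda$ and of their products with $\theta^N$. All positive powers of $\theta^N$ agree modulo $xL$. Hence for each $g\in\Gamma'$ there is $g'\in\Gamma'$, independent of $n$, such that
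$$\theta^ng\equiv g'+\sum_{j=1}^kx^ja_j\pmod{x^{k+1}L},\qquad a_j\in E. \tag{9}$$
By (8), $\|a_j\|\le C_1\binom nj$, with $C_1$ independent of $n$.

The rational multiples of elements of $R$ are $x$-adically dense in $\widehat W$. Clearing denominators, we find an integer $D\ge2C_1$ and elements $g_v\in\Lambda$ with
$$g_v\equiv Dv\pmod{x^{k+1}L},\qquad v\in V.$$
Let $\Gamma_0$ consist of $\Gamma'$ and the elements $g_v$.

*Step 4: rounding.* Fix $g\in\Gamma_0$. If $g=g_v$, let $e$ be the exponent of the factor that contains $v$. If $g\in\Gamma'$, let $e=1$. Assume, as we may, that $\kappa\le1/2$. By (8) and (9), $\theta^ng$ is congruent modulo $x^{k+1}L$ to a sum $\sum_{j\le k}x^jh_j$, where:

- for $j<e$, $h_j$ is $0$ or $\binom nj$ times a member of $\Gamma_0$;
- for $e\le j\le k$, $h_j$ is a nonnegative rational combination of the $g_v$ with total weight at most $\binom nj-\kappa n$.

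Round the weights down to integers, and let $\rho$ be the difference between $\theta^ng$ and the rounded sum. Then $\rho\in\Lambda\cap x^eL=x^e\Lambda$, and the image of $\rho$ in $L/x^{k+1}L$ is bounded independently of $n$.

The image of $\Lambda$ in this finite-dimensional rational vector space is a finitely generated group, and so it is discrete. Thus, as $n$ varies, $\rho$ takes finitely many values modulo $x^{k+1}\Lambda$. It follows that $\rho$ is a combination of members of $\Gamma'$ with coefficients in $x^e\mathbb Z[x]$ whose terms of degree at most $k$ are bounded independently of $n$.

Adding this combination to the rounded sum expresses $\theta^ng$ exactly, with integer coefficients. Their total absolute value in position $j$ is at most $\binom nj$ for $j<e$, and at most $\binom nj-\kappa n+O(1)$ for $e\le j\le k$. Every sufficiently large multiple $n_0$ of $N$ therefore gives (6). ∎

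Write $[P]_j$ for the coefficient of $x^j$ in a Laurent polynomial $P$. If $0<j<n$ and $r=j/(n-j)$, then $\binom njr^j$ is a largest term in the expansion of $(1+r)^n$. Cauchy's estimate therefore gives
$$|[P]_j|\le(n+1)\binom nj\,\max_{|x|=r}\frac{|P(x)|}{(1+r)^n}. \tag{10}$$

We next show that taking powers extends (6) to a positive fraction of the coefficients.

**Lemma 5.** Let $B$ be a square matrix over $\mathbb Z[x]$ that satisfies (6), where $n_0>k\ge1$. For every sufficiently small $\delta>0$, as $n=ln_0\to\infty$,

a) $\|[B^l]_j\|\le\binom nj$ for $j\le\delta n$;

b) $\|[B^l]_j\|=o\big(\binom nj\big)$, uniformly for $\delta n/2\le j\le\delta n$.

**Proof.** Let $\beta=(1+x)^{n_0}$ and
$$\tau=\sum_{j\le k}\binom{n_0}jx^j-x^k+\sum_{j>k}\|B_j\|x^j.$$
Then $\|[B^l]_j\|\le[\tau^l]_j$, and $\beta-\tau=x^k+O(x^{k+1})$. Both $\beta$ and $\tau$ have nonnegative coefficients, constant term $1$, and linear coefficient at least $1$.

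Let $\Pi=\beta^i\tau^{l-1-i}$, and expand it as a product of $l-1$ factors. A term of degree $j-1$ uses the constant term of at least $l-j$ factors. Replacing one of these constants by the linear term produces a term of degree $j$ whose coefficient is at least as large. Each term of degree $j$ is produced at most $j$ times. Hence
$$(l-j)[\Pi]_{j-1}\le j[\Pi]_j.$$
For small $\delta$ and $j\le\delta n$ this gives $[\Pi]_{j-1}\le2\delta n_0[\Pi]_j$. Therefore
$$[(\beta-\tau)\Pi]_j\ge(1-O(\delta))[\Pi]_{j-k}\ge0,$$
where the implied constant depends only on $\beta$ and $\tau$. Summing over $i=0,\dots,l-1$ yields $[\beta^l-\tau^l]_j\ge0$, which is part (a).

For small $\delta$, the ratio $\tau(r)/\beta(r)$ is bounded by a constant smaller than $1$ on $[\delta/2,2\delta]$. Part (b) now follows from (10). ∎

**Lemma 6.** If $p$ is transcendental, then $W$ contains a closed family.

**Proof.** Take $\Gamma_0,B,n_0,k$ from Lemma 4. Exchanging heads and tails, we also obtain $\Gamma_1,B',n_1$, with $(\theta/x)^{n_1}\Gamma_1=B'(1/x)\Gamma_1$ and the corresponding bounds. Let $\Gamma$ consist of the three families
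$$x^{-h}\Gamma_0,\qquad x^h\Gamma_1,\qquad (1,\theta,\dots,\theta^{d-1}).$$
If $h$ is large, every $g$ in the last two families satisfies $x^{h-k-1}\theta^{n_0}g\in\mathbb Z[x][\theta]$. So $\theta^{n_0}g$ is a combination of the first family with coefficients in $x^{k+1}\mathbb Z[x]$. We can thus extend $B$ to a matrix that satisfies (6) and $\theta^{n_0}\Gamma=B(x)\Gamma$. Extend $B'$ in the same way.

Choose $\delta<1/4$ for which Lemma 5 applies to both matrices. Let $n$ be a large multiple of $n_0n_1$, let $J=\lfloor\delta n\rfloor$, and set
$$U=\sum_{j\le J}[B^{n/n_0}]_j\,x^j,\qquad U'=\sum_{j\le J}[(B')^{n/n_1}]_j\,x^{n-j},\qquad\rho=\theta^n\Gamma-(U+U')\Gamma.$$
Expand elements of $R$ in the basis $(x^j\theta^i)$, and let $c$ bound the absolute values of the exponents of $x$ that occur in $\Gamma$. Since $\theta^n\Gamma-U\Gamma=(B^{n/n_0}-U)\Gamma$, only exponents $j\ge J-c$ occur in $\rho$. Symmetrically, only exponents $j\le n-J+c$ occur.

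Uniformly in the range $J-c\le j\le n-J+c$, the coefficients of $x^j$ in $\theta^n\Gamma$ are $o\big(\binom nj\big)$. Indeed, by (4), on every compact annulus around $0$ the matrix of multiplication by $\theta^n$ is $O(\eta^n(1+|x|)^n)$ for some $\eta<1$, and (10) applies.

In the same range, the coefficients of $x^j$ in $U$, $U'$, $U\Gamma$, and $U'\Gamma$ are also $o\big(\binom nj\big)$. This follows from Lemma 5(b), because neighboring binomial coefficients have bounded ratios there. Hence the coefficients of $\rho$ are $o\big(\binom nj\big)$.

The coefficients of $\rho$ are integers, and $1,\theta,\dots,\theta^{d-1}$ belong to $\Gamma$. So $\rho=U''\Gamma$ for a matrix $U''$ over $\mathbb Z[x]$ that is supported on this range and whose coefficients have norm $o\big(\binom nj\big)$. The coefficients of $U+U'+U''$ satisfy (2): inside the range by these estimates, and outside it by Lemma 5(a). ∎

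## 4 The Proof of Theorem 2

Let $f\in\mathcal F_p$. By partial fractions, $f$ is the sum of a polynomial and of real functions $f_1,\dots,f_l$. Each $f_i$ is the principal part at a real pole, or the sum of the principal parts at two complex conjugate poles. The sequence of Taylor coefficients of $f_i$ lies in one of the following spaces:

- the real solutions of the recurrence with characteristic polynomial $\chi^m$, where $\chi$ is the minimal polynomial over $\mathbb Q(p)$ of an admissible number;
- the sequences $(\operatorname{Re}(cz^n))_{n\ge0}$, $c\in\mathbb C$, where $z=\zeta p+\xi q$ is a fixed cyclic number.

Every sequence in these spaces is the sequence of expected stage payoffs of a degenerate $p$-MDP. For the first space this follows from Lemmas 1, 2, and 6. For the second, let the states be the elements of the finite group generated by $\zeta$ and $\xi$. Start at $1$, multiply by $\zeta$ on heads and by $\xi$ on tails, and pay $\operatorname{Re}(c\eta)$ at the state $\eta$.

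Both spaces are invariant under deleting initial terms and under multiplication by real numbers. Choose $K$ larger than $l$ and than the degree of the polynomial. During the first $K$ stages, record the tosses and pay the first $K$ Taylor coefficients of $f$. Use the recorded tosses to select an index $i$, each with some probability $\pi_i>0$. Then enter a degenerate $p$-MDP whose expected stage payoffs are the remaining Taylor coefficients of $f_i/\pi_i$. If $l=0$, enter an absorbing state with payoff $0$ instead. The value function is $f$. ∎

## 5 Two Examples and a Lower Bound

If a rational function is the maximum of finitely many rational functions, it agrees with one of them at infinitely many points, and hence everywhere. By Theorem 1, a rational function is therefore in $\mathcal V_p$ if and only if it is in $\mathcal F_p$.

**Example 1.** Let $p=(\sqrt5-1)/2$ and $z=p-q=\sqrt5-2$. The number $z$ is cyclic. It is not admissible, because the conjugate
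$$\Bigl(-\tfrac{1+\sqrt5}2,\ \tfrac{3+\sqrt5}2,\ -2-\sqrt5\Bigr)$$
violates (b). Thus $1/(1-z\lambda)\in\mathcal V_p$ and $1/(1-z\lambda)^2\notin\mathcal V_p$, although the pole lies at $\lambda=2+\sqrt5$.

**Example 2.** The function
$$\frac1{\bigl(1-\lambda^5(q^5+3pq^4)\bigr)^2+16\lambda^{10}p^2q^8}$$
belongs to $\mathcal V_p$ if and only if $p$ is algebraic.

Indeed, if $1/z$ is a pole, then $(p,q,z)$ is a zero of the form
$$(Z^5-Y^5-3XY^4)^2+16X^2Y^8,$$
so (a) holds. Every conjugate satisfies $t^5=y^5+(3\pm4i)xy^4$. When $xy\neq0$ this gives
$$|t|^5\le|y|^5+5|x||y|^4<(|x|+|y|)^5,$$
so (b) holds. For algebraic $p$, the number $z$ is therefore admissible.

For transcendental $p$, the branches are $\zeta(1+cx+o(x))$ with $c=(3\pm4i)/5$. These values of $c$ have modulus $1$. They are not algebraic integers, so they are not roots of unity. By Lemma 3, $z$ is not admissible. It is not cyclic either, since otherwise some $\xi+\zeta x$ would be a branch. In particular, condition (c) cannot be dropped from Definition 2.

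Even when a function can be implemented with a given coin, the cost in states may be exponential.

**Theorem 3.** For every $d\ge2$ there is a rational function $f$ of degree $d$ such that:

a) $f$ is the value function of an MDP with $2d+1$ states whose transition probabilities are multiples of $1/3$;

b) $f$ is the value function of a $\frac13$-MDP with $3^d$ states;

c) every $\frac13$-MDP with value function $f$ has at least $2^d-1$ states, whatever the number of its actions.

**Proof.** Choose $P(Z)=Z^d+c_1Z^{d-1}+\dots+c_d$, with $c_i\in\{0,1\}$, whose reduction modulo $2$ is the minimal polynomial of a generator of $\mathbb F_{2^d}^\times$. Then $P$ is irreducible and $c_d=1$. Let
$$f(\lambda)=\frac1{1+\sum_{i=1}^dc_i(\lambda/3)^i}.$$

For part (a), take the states $(i,\epsilon)$ with $0\le i<d$ and $\epsilon=\pm1$, together with an absorbing state. From $(i,\epsilon)$ move to $(0,-\epsilon)$ with probability $c_{i+1}/3$, and, if $i+1<d$, to $(i+1,\epsilon)$ with probability $1/3$. With the remaining probability move to the absorbing state. The payoff is $\epsilon$ at $(0,\epsilon)$ and $0$ elsewhere. By symmetry, the value $v$ at $(0,1)$ satisfies $v=1-\sum_ic_i(\lambda/3)^iv$, so $v=f$.

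For part (b), let the states be the elements of $\mathbb Z[\theta]/(P(\theta))$ whose coordinates in the basis $1,\theta,\dots,\theta^{d-1}$ lie in $\{-1,0,1\}$. If $g$ is a state, the coordinates of $\theta g$ lie between $-2$ and $2$. Hence $\theta g=H(g)+2T(g)$ for suitable states $H(g)$ and $T(g)$. Starting from $1$, the expected state at stage $n+1$ is $(\theta/3)^n$. As in Lemma 1, a suitable linear payoff function yields $f$.

For part (c), consider a $\frac13$-MDP with value function $f$. Some pure stationary strategy has payoff $f$ for all $\lambda$. Its transition matrix is $(M_H+2M_T)/3$, so $P$ divides the characteristic polynomial of $M_H+2M_T$. Modulo $2$, this is the characteristic polynomial of $M_H$, which equals
$$Z^a\prod_j(Z^{l_j}-1),$$
where the $l_j$ are the lengths of the cycles of the map $H$. A generator of $\mathbb F_{2^d}^\times$ is therefore a root of some $Z^{l_j}-1$. Hence $2^d-1$ divides $l_j$, and there are at least $2^d-1$ states. ∎

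## 6 Final Remarks

The set $\mathcal V_p$ does not grow if the initial state is drawn from an arbitrary distribution, because the proof of Proposition 1 applies to every linear combination of the coordinates of $(I-\lambda M)^{-1}r$.

We have characterized the value functions only for coins. For a die with three or more faces and transcendental probabilities, the conjugates may form a variety of dimension greater than one. The analysis of branches in Section 3.2 does not apply there, and we leave this case open.

## References

Béal, M.-P., and Perrin, D. (2003). On the generating sequences of regular languages on $k$ symbols. *Journal of the ACM* 50, 955–980.

Blackwell, D. (1965). Discounted dynamic programming. *Annals of Mathematical Statistics* 36, 226–235.

De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. *International Journal of Mathematics and Mathematical Sciences*, no. 16, 1003–1025.

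Dmitriev, N., and Dynkin, E. (1946). On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10, 167–184.

Knuth, D. E., and Yao, A. C. (1976). The complexity of nonuniform random number generation. In *Algorithms and Complexity: New Directions and Recent Results*, Academic Press, 357–428.

Lehrer, E., Solan, E., and Solan, O. N. (2015). The value functions of Markov decision processes. arXiv:1511.02377.

Lind, D. (1984). The entropies of topological Markov shifts and a related class of algebraic integers. *Ergodic Theory and Dynamical Systems* 4, 283–300.

Michelen, M., and Sahasrabudhe, J. (2020). A characterization of polynomials whose high powers have non-negative coefficients. *Discrete Analysis*; arXiv:1910.06890.

Mossel, E., and Peres, Y. (2005). New coins from old: computing with unknown bias. *Combinatorica* 25, 707–724.

Soittola, M. (1976). Positive rational sequences. *Theoretical Computer Science* 2, 317–322.

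von Neumann, J. (1951). Various techniques used in connection with random digits. *National Bureau of Standards Applied Mathematics Series* 12, 36–38.
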